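\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\la}{\lambda}
\newcommand{\kap}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\tB}{\tilde B}
\newcommand{\um}{\underline m}
\newcommand{\up}{\underline p}
\newcommand{\one}{\mathbf 1}

\title{Minimizing Lifetime Poverty and Ruin in It\^o Markets:\\ When Is Myopic Investment Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when an individual who wishes to avoid poverty and ruin can invest \emph{myopically}, that is, without knowing where her poverty line lies or what awaits her below it. Cohen and Young conjectured that such myopia is typical. We keep interest and consumption constant, but allow incomplete, non-Markovian It\^o markets and random mortality. The Sharpe ratio is bounded, the hazard rate is bounded on finite horizons, and both are bounded away from zero. We prove that the individual is myopic about poverty, constraints, and opportunities if and only if the Sharpe ratio and the hazard rate are constant. Step poverty functions and one option to file for bankruptcy already force this conclusion. If the hazard rate tends uniformly to infinity, as under Gompertz's law, then none of these markets makes her myopic even about the ruin level. We also characterize myopia about the ruin level when the coefficients are independent of the stock noise, and when that noise generates all information. In both cases, some models with non-constant coefficients are myopic.
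\end{abstract}

\section{Introduction}

A person who is not yet poor may not know how poverty would hurt her, or which doors it would open and close. Does she need to know in order to invest well? Cohen and Young \cite{CY} minimized lifetime poverty, with a penalty for ruin, in a Black--Scholes market with a constant hazard rate. They found that, above the poverty line, the optimal strategy depends on neither the line, the cost of poverty, nor the ruin level. They collected similar findings from other goal-seeking problems and conjectured that myopia about constraints and opportunities is the normal case. In this paper, we make their informal conjecture precise for poverty and ruin, and we find the models in which it holds.

Throughout, the rates of interest and consumption are constant and prices are It\^o processes. The squared Sharpe ratio $2m_t$ and the hazard rate $\la_t$ are arbitrary right-continuous adapted processes that satisfy the bounds \eqref{bounds}. Poverty lines and ruin levels may be arbitrarily low. We prove the following.
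\begin{enumerate}
\item The individual is myopic at all times about poverty, constraints, and opportunities if and only if $\la$ and $m$ are constant (Theorem \ref{main}). For necessity, it is enough to consider the step poverty functions of \cite{CY}, together with a one-time option to file for bankruptcy.
\item If $\la_t\to\infty$ uniformly, then she is never myopic, even about the ruin level alone (Theorem \ref{aging}).
\item If the coefficients are independent of the stock noise, then the option is not needed in the first result. Moreover, she is myopic at all times about the ruin level exactly when $\la_t=pr-\frac p{p-1}m_t$ for a constant $p>1$ (Theorem \ref{indep}).
\item If the stock noise generates the filtration, then she is myopic at all times about the ruin level exactly when the record highs of the mortality-adjusted state-price density satisfy a lack-of-memory condition and a convexity condition (Theorem \ref{complete}).
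\end{enumerate}
We assume neither that value functions are smooth nor that optimal strategies exist. When myopia fails, there are finitely many problems and a $\delta>0$ such that every strategy loses at least $\delta$ in one of them.

Earlier work gives sufficient conditions for myopia. With constant coefficients, Young \cite{Y} and Bayraktar and Young \cite{BYa} showed that one strategy minimizes the probability of lifetime ruin at every ruin level.\footnote{See \cite{BYb} for borrowing constraints and \cite{BYc} for occupation time. Without mortality, independence of the level follows from Pestien and Sudderth \cite{PS} and B\"auerle and Bayraktar \cite{BB}.} Kardaras and Platen \cite{KP} showed that, in an It\^o market, the growth-optimal portfolio reaches every goal in the least expected \emph{market} time, and they noted that this fails in calendar time. Work with non-constant coefficients has mostly aimed at finding the optimal strategy for a given goal.\footnote{See Moore and Young \cite{MY} for age-dependent mortality, Bayraktar et al.\ \cite{BHY} for stochastic volatility, and Liang et al.\ \cite{LSWY} for goal reaching with general discounting.} Our question is closer to those of Mossin \cite{M}, who asked which utility functions allow one to ignore the future, and of Schachermayer et al.\ \cite{SST}, who asked in which markets one mutual fund serves all utility maximizers.

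Our method rests on one observation. Along an optimal strategy, one expects the \emph{marginal} cost of a dollar lost to be a state-price density. If a single strategy is optimal for all lines, then the \emph{average} cost per dollar of deficit is a state-price density as well (Lemma \ref{defl}). By pricing suitable portfolios with it, we learn that the individual's risk is determined by the immediate future, and also by the remote future. Few models can meet such demands.

Section \ref{s2} describes the model and defines myopia. Section \ref{s3} develops the properties of the value function on which the proofs rest. We prove the first result in Section \ref{s4} and the other three in Section \ref{s5}. Section \ref{s6} discusses what remains open.

\section{The model}\label{s2}

We first describe the market and the problems that the individual might face. We then verify a myopic strategy for a family of models that includes the one in \cite{CY}.

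\subsection{Background and statement of problem}

Let $B$ be a multi-dimensional Brownian motion on a filtered probability space $(\Omega,\F,\mathbb F,\PP)$ that satisfies the usual conditions, with $\F_0$ trivial. The filtration may be larger than that of $B$. Write $\E_T$ and $\PP_T$ for conditioning on $\F_T$. The riskless rate is a constant $r>0$. The excess returns of the risky assets are $\sigma_t\,d\tB_t$, in which $d\tB_t=\theta_t\,dt+dB_t$ and $\sigma_t$ is an invertible, progressively measurable matrix. Let $m_t=|\theta_t|^2/2$.

The individual dies when $\int_0^t\la_u\,du$ exceeds an independent unit exponential variable. Thus, costs are discounted by $D_{s,t}=\exp(-\int_s^t\la_u\,du)$, with $D_{s,\infty}=0$. We assume that $\theta$ and $\la$ are adapted and right-continuous and that, for some constants,
\begin{equation}\label{bounds}
0<\um\le m_t\le\overline m,\qquad \la_t\ge\underline\la>0,\qquad \la\text{ is bounded on }[0,t]\times\Omega\text{ for each }t.
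\end{equation}
On finite horizons, $\Q$ denotes the measure with density $\mathcal E(-\int\theta\cdot dB)$, under which $\tB$ is a Brownian motion.

The individual consumes at a constant net rate $c>0$, so her safe level is $c/r$. If her wealth is $W_t$ and she holds the amounts $\pi_t$ in the risky assets, then her \emph{deficit} $X_t=c/r-W_t$ satisfies
\begin{equation}\label{X}
dX_t=rX_t\,dt+\phi_t\cdot d\tB_t,\qquad \phi_t=-\sigma_t^\top\pi_t.
\end{equation}
A \emph{portfolio} is a solution of \eqref{X} with $\phi$ progressively measurable and locally square integrable in time. She has no reason to invest once she is safe, so a \emph{strategy from} $(T,\xi)$ is a non-negative portfolio on $[T,\infty)$ with $X_T=\xi$. Because \eqref{X} is linear, we can choose units in which any given line lies at deficit $1$. Let $\tau(X)$ be the first time that $X$ reaches $1$.

What happens from that time on is summarized by a \emph{line cost} $g$. This is a uniformly bounded family of $\F_T$-measurable variables $g(T)\ge0$, indexed by stopping times, with $g(T)=g(T')$ on $\{T=T'\}$. Its \emph{value function} is
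\[
V^g_T(\xi)=\operatorname*{ess\,inf}_{X\text{ from }(T,\xi)}\E_T\big[D_{T,\tau(X)}\,g(\tau(X))\big],\qquad 0\le\xi\le1.
\]
In particular, $\psi:=V^1$ is the minimum probability of lifetime ruin.

A \emph{plan} consists of a ruin level $\beta\ge1$, a penalty $\rho>0$, a bounded Borel poverty function $l(\cdot)\ge0$, and a Borel risk limit $K(\cdot)\in[0,\infty]$, with $l=0$ and $K=\infty$ on $[0,1)$. Its line cost is
\[
g(T)=\operatorname*{ess\,inf}\ \E_T\Big[\int_T^{\tau_\beta}D_{T,t}\,l(X_t)\,dt+\rho D_{T,\tau_\beta}\Big],\qquad \tau_\beta=\tau(X/\beta),
\]
in which we minimize over strategies from $(T,1)$ with $|\phi_t|\le K(X_t)$. Within a plan, we let the individual randomize: she may use an extension of the filtered space in which $\mathbb F$-martingales remain martingales. We consider four increasing classes of line costs.
\begin{itemize}
\item $\mathcal R=\{1\}$. Only the ruin level varies.
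\item $\mathcal P$ consists of the plans with $K\equiv\infty$ and poverty function $l\,\one_{[1,\beta]}$, for a constant $l\in[0,\underline\la\rho]$. These are the step poverty problems of \cite{CY}.
\item $\mathcal P^+$ adds the costs $\rho'\wedge V^g(y)$, for $g\in\mathcal P$, $y\in(0,1)$, and $\rho'>0$. Here, on first reaching some level above the poverty line, she may either file for bankruptcy at the penalty $\rho'$ or carry on.
\item $\mathcal A$ is the smallest class that contains all plans and is closed under $(g_1,g_2)\mapsto g_1\wedge g_2$ and $g\mapsto V^g(y)$. It allows general poverty functions, constraints, and opportunities to choose among them at various levels.
\end{itemize}

\begin{definition}\label{def}
The individual is \emph{myopic about a class $\mathcal C$ at time $s$} if, for every $\delta>0$ and every finite set of pairs $(g,z)\in\mathcal C\times(0,1)$, there is one strategy $X$ from $(s,1)$ such that
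\[
\E\big[D_{s,\tau(zX)}\,g(\tau(zX))\big]\le\E V^g_s(z)+\delta
\]
for each pair. She is \emph{myopic about} $\mathcal C$ if this holds at every $s\ge0$.
\end{definition}

In this definition, her current deficit is the unit, and the line lies at $1/z$. Myopia holds if one feedback rule is optimal above the line for all the problems in the class, as in \cite{CY}.

\subsection{Verification lemma}

For constant coefficients, the following computation is due to Young \cite{Y}.

\begin{lemma}\label{verif}
Suppose that, for a constant $p>1$,
\begin{equation}\label{affine}
\la_t=pr-\kap_t\quad\text{for all }t,\qquad\text{in which }\kap_t:=\frac p{p-1}\,m_t.
\end{equation}
Then $\psi_T(x)=x^p$, and the strategy $X^*$ given by $\phi_t=u^*_tX^*_t$, with $u^*_t=-\theta_t/(p-1)$, is optimal from every initial condition.
\end{lemma}

\begin{proof}
Let $q=p(p-1)$, and write $\phi=uX$ while $X>0$. By It\^o's formula,
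\begin{equation}\label{ito}
d(D_{T,t}X_t^p)=D_{T,t}X_t^p\Big[\frac q2|u_t-u_t^*|^2dt+p\,u_t\cdot dB_t\Big].
\end{equation}
Up to $\tau(X)$, this process is a bounded submartingale, and it is a martingale if $u=u^*$. Its limit is $D_{T,\tau(X)}$.
\end{proof}

\section{Properties of the value function}\label{s3}

In Section \ref{s31}, we collect properties that hold in every model; in Section \ref{s32}, we assume myopia. The letter $C$ denotes non-random constants, which may depend on the model, on a fixed finite horizon, and on the line costs at hand.

\subsection{General properties}\label{s31}

Strategies can be pasted along events and concatenated at stopping times. Therefore, Bellman's principle holds in its essential-infimum form \cite{EK}: for a strategy $X$ from $(T,\xi)$ and a stopping time $T\le S\le\tau=\tau(X)$,
\begin{equation}\label{bell}
V^g_T(\xi)\le\E_T[D_{T,S}V^g_S(X_S)]\le\E_T[D_{T,\tau}\,g(\tau)],\qquad\text{and}\qquad V^{V^g(y)}_T(x)=V^g_T(xy).
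\end{equation}
In particular, adding the costs $V^g(y)$, $g\in\mathcal C$, to a class $\mathcal C$ preserves myopia.

\begin{lemma}\label{basic}
Let $T$ be a stopping time bounded by a fixed horizon.
\begin{enumerate}
\item[(i)] $V^g_T$ has a version that is convex and non-decreasing on $[0,1)$ and Lipschitz on $[0,y]$ with constant $\|g\|_\infty/(1-y)$. One obtains $V_T^g(\xi)$ from it by substitution.
\item[(ii)] Every strategy from $(T,\xi)$ satisfies $\E_T[(\tau(X)-T)\wedge1]\le C(1-\xi)$.
\item[(iii)] With $\up=1+\um/r$ and a non-random $c_0(x)>0$,
\[
\max\{c_0(x),\,1-C(1-x)\}\le\psi_T(x)\le x^{\up},\qquad 0<x<1.
\]
\item[(iv)] For $0<x<x'<1$, the difference $\psi_T(x')/x'-\psi_T(x)/x$ has a positive, non-random lower bound that does not depend on $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The individual can imitate a fair lottery by trading very fast. Let $0\le\xi_0<\xi_1<1$ and $\alpha\in(0,1)$ be $\F_T$-measurable. Let $X^i$ be a strategy from $(T,\xi_i)$, with discounted cost $\Xi_i$, and let $\phi$ be the exposure of the portfolio $\Delta=X^1-X^0$. Let $S>T$ be the first time that $\Delta\le\Delta_T/2$ or $X^1\ge(1+\xi_1)/2$. For a unit vector $e$, set
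\[
\alpha_t=\alpha+k\int_T^te\cdot\big(d\tB_u-\phi_u\,du/\Delta_u\big).
\]
By the product rule, $X^0+\alpha_t\Delta$ is a portfolio on $[T,S]$. Follow it until $\alpha_t$ reaches some $i\in\{0,1\}$, and then follow $X^i$. If this has not occurred by $S\wedge(T+1/k)$, stop investing.

On the time scale $k^{-2}$, the drift of $\alpha_t$ vanishes as $k\to\infty$, by the Cauchy--Schwarz inequality. Hence, the outcomes $1$ and $0$ have conditional probabilities that tend to $\alpha$ and $1-\alpha$. They are $\F_{T+1/k}$-measurable, and $\E_{T+1/k}\Xi_i\to\E_T\Xi_i$. It follows that
\[
V^g_T(\alpha\xi_1+(1-\alpha)\xi_0)\le\alpha V^g_T(\xi_1)+(1-\alpha)V^g_T(\xi_0).
\]
Because $V^g_T(0)=0\le V_T^g\le\|g\|_\infty$, monotonicity and the Lipschitz bound follow, also for random arguments. Approximation of $\xi$ by rational-valued variables gives the last assertion.

(ii) Let $S=\tau(X)\wedge(T+1)$. Then $\xi=\E^\Q_T[e^{-r(S-T)}X_S]\le1-(1-e^{-r})\E_T^\Q[S-T]$. Let $Z$ be the density process of $\PP$ with respect to $\Q$, normalized by $Z_T=1$, and let $a(t)=\E_T^\Q[(Z_{S\wedge(T+t)}-1)^2]$. From $dZ=Z\theta\cdot d\tB$, we get
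\[
a(t)\le4\overline m\,\E^\Q_T[S-T]+4\overline m\int_0^ta(u)\,du,
\]
so $a(1)\le C\,\E_T^\Q[S-T]$. Finally, $\E_T[S-T]=\E^\Q_T[Z_S(S-T)]\le\frac32\E^\Q_T[S-T]+\frac12a(1)$.

(iii) The linear bound follows from (ii) and the local boundedness of $\la$. If $e^{-rt}\le x/2$, then the $\Q$-martingale property gives $\Q_T(\tau(X)\le T+t)\ge x/2$. By Cauchy--Schwarz, $\PP_T(\tau(X)\le T+t)\ge e^{-2\overline mt}x^2/4$, which yields $c_0(x)$. For the upper bound, $\phi=-\theta X/(\up-1)$ makes $D_{T,t}X_t^{\up}$ a supermartingale.

(iv) Let $a(x)=\psi_T(x)/x$. By (iii), there is a non-random $x_0<x$ with $a(x)-a(x_0)\ge c_0(x)/(2x)$. The function $u\mapsto a(1/u)=u\,\psi_T(1/u)$ is convex, so
\[
\frac{a(x')-a(x)}{1/x-1/x'}\ge\frac{a(x)-a(x_0)}{1/x_0-1/x}.\qedhere
\]
\end{proof}

The next lemma takes the place of smoothness in time.

\begin{lemma}\label{time}
Fix $g$. For Lebesgue-almost every $(s,y)\in(0,\infty)\times(0,1)$, the following holds as $h\to0$, uniformly over stopping times $S\in[s,s+h]$. The variables
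\[
\Delta_S=D_{s,S}V^g_S(ye^{r(S-s)})-V^g_s(y)=V_S^g(y)-V_s^g(y)+O(h)
\]
form a submartingale family, with $\E\Delta_S=O(h)$ and $\E\Delta_S^2=O(h)$.
\end{lemma}

\begin{proof}
The second expression for $\Delta_S$ follows from Lemma \ref{basic}(i). By \eqref{bell} with $\phi=0$, $U_S=D_{0,S}V^g_S(xe^{rS})$ is a non-negative submartingale family while $xe^{rS}<1$. Hence,
\[
\E(U_S-U_s)^2\le\E U_S^2-\E U_s^2\le\E U_{s+h}^2-\E U_s^2.
\]
The functions $\E U_t$ and $\E U_t^2$ are continuous in $x$ and monotone in $t$, so they are differentiable in $t$ at almost every $(s,x)$. Now set $y=xe^{rs}$, and note that $\Delta_S=(U_S-U_s)/D_{0,s}$.
\end{proof}

\subsection{Consequences of myopia}\label{s32}

Throughout this subsection, the individual is myopic at time $s$ about a class $\mathcal C$ that contains $1$. Call a sequence of strategies $X^n$ from $(s,1)$ \emph{minimizing} if its excess cost tends to zero for every pair $(1,z)$ with $z$ rational. By Definition \ref{def}, such a sequence exists, and we may require the same for any finite number of further pairs. Let
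\[
I^g_T(x)=\int_0^xV^g_T(u)\,\frac{du}u.
\]

\begin{lemma}\label{rule}
All minimizing sequences converge, locally uniformly in probability, to the same strategy $X$. Fix $z\in(0,1)$, and let
\[
x_t=zX_t,\qquad T_k=(s+k)\wedge\inf\{t\ge s:x_t\notin(1/k,1-1/k)\}.
\]
If $g\in\mathcal C$ and the sequence is also minimizing for $(g,z)$, then, for stopping times $s\le T\le T_k$,
\begin{equation}\label{M}
M^g_T:=D_{s,T}V^g_T(x_T)=\lim_n\E_T[D_{s,\tau^n}\,g(\tau^n)]\quad\text{in }L^1,\qquad\tau^n=\tau(zX^n).
\end{equation}
In particular, $M^g$ is given by a c\`adl\`ag martingale on each $[s,T_k]$.
\end{lemma}

\begin{proof}
Fix $t_1>s$, $b>1$, and $\delta>0$, and let $z_0=1/(2b)$. Let $T$ be the first time that $|X^n-X^j|\ge\delta$ or $X^n\vee X^j\ge b$, capped at $t_1$. For $0<z\le z_0$, consider
\[
\E[D_{s,T}\psi_T(zX^n_T)]-\E\psi_s(z).
\]
By \eqref{bell}, this difference is non-negative and, for rational $z$, tends to zero as $n\to\infty$, uniformly in $j$. It is also at most $bz$ and uniformly Lipschitz in $z$. Hence, its integral against $dz/z$ tends to zero. The same holds for $X^j$, while the corresponding difference for the strategy $(X^n+X^j)/2$ is non-negative. Therefore,
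\[
\limsup_{n,j\to\infty}\E\Big[D_{s,T}\Big(\tfrac12I^1_T(z_0X^n_T)+\tfrac12I^1_T(z_0X^j_T)-I^1_T\big(\tfrac{z_0}2(X^n_T+X^j_T)\big)\Big)\Big]\le0.
\]
Lemma \ref{basic}(iv), applied on a finite grid, shows that $I_T^1$ is uniformly convex on $[0,1/2]$, with a non-random modulus. Thus, $\PP(|X^n_T-X^j_T|\ge\delta)\to0$. Because $\Q(\sup_{t\le t_1}X^n_t\ge b)\le e^{rt_1}/b$, the sequence is Cauchy, locally uniformly in probability. The $e^{-rt}X^n_t$ are continuous $\Q$-local martingales, so $\int_s^{t_1}|\phi^n-\phi^j|^2dt\to0$ in probability, and the limit is a strategy. Interlacing two sequences proves uniqueness.

Now take $T\le T_k$, and let $S=T\wedge\tau^n$. The variable $\E_S[D_{s,\tau^n}g(\tau^n)]-D_{s,S}V^g_S(zX^n_S)$ is non-negative, and its mean tends to zero by \eqref{bell}. Also, $\PP(T<\tau^n)\to1$ and $zX^n_T\to x_T$. Lemma \ref{basic}(i) gives \eqref{M}.
\end{proof}

We call $X$ the \emph{myopic strategy} and keep the notation of Lemma \ref{rule}. The next lemma is our main tool.

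\begin{lemma}\label{defl}
For $g\in\mathcal C$, the process $L^g_t=e^{r(t-s)}M^g_t/x_t$ is a martingale on each $[s,T_k]$, and
\begin{equation}\label{foc}
d\langle L^g,B\rangle_t=-L^g_t\,\theta_t\,dt.
\end{equation}
Consequently, $M^gY/x$ is a martingale on $[s,T_k]$ for every portfolio $Y$ that is bounded there.
\end{lemma}

\begin{proof}
Let $T=T_k$, and let $Y$ be a portfolio that is bounded on $[s,T]$, with $Y_s=0$. For small $|\delta|$, the process $z(X+\delta Y)$ stays in $(0,1)$ on $[s,T]$. By \eqref{bell} and Lemma \ref{rule}, for every $u\in(0,z]$,
\[
\E\big[D_{s,T}V^g_T(u(X_T+\delta Y_T))\big]\ge\E V^g_s(u)=\E\big[D_{s,T}V^g_T(uX_T)\big].
\]
Integrate against $du/u$. We see that $\E[D_{s,T}I^g_T(z(X_T+\delta Y_T))]$ is least at $\delta=0$. The function $I_T^g$ is continuously differentiable, with bounded derivative, so $\E[M^g_TY_T/x_T]=0$. In other words,
\begin{equation}\label{orth}
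\E[L^g_TN_T]=0\quad\text{for every bounded stochastic integral $N$ with respect to $\tB$, with }N_s=0.
\end{equation}
Let $s\le S\le T$ and $\Lambda\in\F_S$. Apply \eqref{orth} to $\one_\Lambda$ times the increment of $e^{-r(t-s)}x_t$ after $S$. This gives $e^{-r(S-s)}x_S\,\E_SL^g_T=\E_SM^g_T=M^g_S$, so $L^g$ is a martingale. Next, apply \eqref{orth} to $\one_\Lambda$ times the increment of a general $N$ after $S$, to see that $L^gN$ is a martingale. Thus, $L^g\tB$ is a local martingale, which is \eqref{foc}. The last assertion follows from the product rule.
\end{proof}

As a first consequence, the myopic strategy cannot linger near the line.

\begin{lemma}\label{linger}
For all $t>s$ and $\nu>0$, $\ \E\exp\big(\nu\int_s^{\tau(x)\wedge t}\frac{du}{1-x_u}\big)$ is bounded uniformly in $z$.
\end{lemma}

\begin{proof}
Let $G_u=\psi_u(x_u)/x_u=e^{-r(u-s)}L^1_u/D_{s,u}$, and let $\gamma=1-G$. By Lemma \ref{basic}(iii),
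\[
1-x^{\up-1}\le\gamma\le C_1(1-x).
\]
By Lemma \ref{defl}, $G$ has drift $(\la-r)G$, and its continuous martingale part has quadratic variation at a rate of at least $2mG^2$.

For $\delta\le1/2$, let $\Phi$ vanish on $[\delta,\infty)$ and satisfy $\Phi''(\gamma)=(1/\gamma-1/\delta)^+$. Then $0\le\Phi\le\delta/2$ and $|\Phi'|\le\delta\Phi''$. In It\^o's formula for $\Phi(\gamma)$, the jump terms are non-negative by convexity, and the drift is at least $(\um/4-C\delta)\Phi''(\gamma)$. Hence, for small $\delta$ and all stopping times $s\le S\le T_k\wedge t$,
\[
\E_S\int_S^{T_k\wedge t}\Phi''(\gamma_u)\,du\le4\delta/\um.
\]
Khasminskii's lemma states that a continuous, adapted, increasing process $A$ that starts at zero, with $\E_S[A_\infty-A_S]\le1/2$ for all $S$, satisfies $\E e^{A_\infty}\le2$. Choose $\delta$ with $4\nu C_1\delta/\um\le1/2$, use $1/(1-x)\le C_1\Phi''(\gamma)+C_1/\delta$, and let $k\to\infty$. If $x$ reaches zero, the integrand equals $1$ from then on.
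\end{proof}

Near the line, therefore, the value function depends only on the immediate future.

\begin{lemma}\label{local}
Let $f=\sum_ic_ig_i$ be a finite linear combination of members of $\mathcal C$, and let $\Lambda\in\F_s$. With $h=\eps^{3/2}$, as $\eps\to0$,
\[
\E\Big[\Big|\sum_ic_iV_s^{g_i}(1-\eps)\Big|;\Lambda\Big]\le2\sup_{s\le S\le s+2h}\E[|f(S)|;\Lambda]+o(\eps),
\]
in which the supremum is over stopping times.
\end{lemma}

\begin{proof}
Take $z=1-\eps$ and $F=\sum c_iM^{g_i}$. Consider the portfolio $Y_t=x_t-(1-2\eps)e^{r(t-s)}$. For $b\in(z,1)$, let $T$ be the first time that $Y=0$ or $x=b$, capped at $s+h$. On $[s,T]$, we have $0\le Y/x\le2\eps$. Lemma \ref{defl} gives
\begin{equation}\label{price}
\frac\eps{1-\eps}F_s=\E_s[F_TY_T/x_T],
\end{equation}
so $|F_s|\le2\E_s[|F_T|;Y_T>0]$. Because $1-x\le2\eps$ on $[s,T]$, Lemma \ref{linger} gives
\begin{equation}\label{late}
\PP(T=s+h)\le Ce^{-h/(2\eps)}=o(\eps^2).
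\end{equation}
It remains to consider $\Lambda'=\Lambda\cap\{x_T=b\}$. By \eqref{M},
\[
\E[|F_T|;\Lambda']\le\sup_{s\le S\le s+2h}\E[|f(S)|;\Lambda]+C\limsup_n\PP(\Lambda',\ \tau^n>T+h).
\]
By Lemma \ref{basic}(ii), the last term is at most $C(1-b)/h$. Let $b\to1$.
\end{proof}

\section{Myopia about poverty, constraints, and opportunities}\label{s4}

In Section \ref{s41}, we show that the option to file for bankruptcy forces the value functions to be powers. In Section \ref{s42}, we recover the Sharpe ratio from the cost of a narrow band of poverty. We combine these results in Section \ref{s43}.

\subsection{The option to file for bankruptcy}\label{s41}

Let $P_s=\psi_s'(1-)$. By Lemma \ref{basic}, $\up\le P_s\le C$.

\begin{proposition}\label{power}
Suppose the individual is myopic about $\mathcal P^+$, and let $g\in\mathcal P$. For almost every $s$, there is an $\F_s$-measurable $A^g_s$ such that $V^g_s(y)=A^g_s\,y^{P_s}$ on $(0,1)$. Moreover, $A^1_s=1$.
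\end{proposition}

\begin{proof}
Fix $(s,y)$ as in Lemma \ref{time}. Let $\bar g=V^g(y)$, $v=\bar g(s)$, and $v'=y\,(V^g_s)'(y-)$. For rational $\rho>0$, let $U=V_s^{\rho\wedge\bar g}$. This function is convex, and
\begin{equation}\label{U}
U(x)\le\min\{\rho\,\psi_s(x),\,V^g_s(xy)\}.
\end{equation}
By Lemma \ref{time}, $\PP(|\bar g(S)-v|\ge\delta)=O(h)$ for each $\delta>0$, uniformly over $S\in[s,s+2h]$.

Apply Lemma \ref{local} with $f=\rho-\rho\wedge\bar g$ and $\Lambda=\{v\ge\rho+\delta\}$. We obtain $U(1-\eps)=\rho\psi_s(1-\eps)+o(\eps)$ on $\Lambda$, in $L^1$ and hence almost surely along a subsequence. A convex function lies above its tangent at $1$, so \eqref{U} gives
\[
V^g_s(xy)\ge\rho\,(1-P_s(1-x))\quad\text{on }\{v>\rho\}.
\]
Let $\rho\uparrow v$ and then $x\uparrow1$ to get $v'\le P_sv$. (If $v=0$, then $v'=0$.)

Next, take $f=\bar g-\rho\wedge\bar g$ and $\Lambda=\{v\le\rho-\delta\}$. Now $U(1-\eps)=V^g_s((1-\eps)y)+o(\eps)$ on $\Lambda$, so
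\[
\rho\,\psi_s(x)\ge v-v'(1-x)\quad\text{on }\{v<\rho\}.
\]
Let $\rho\downarrow v$ and then $x\uparrow1$ to get $P_sv\le v'$. We have shown that
\begin{equation}\label{euler}
y\,(V^g_s)'(y-)=P_s\,V^g_s(y)
\end{equation}
almost surely, for almost every $(s,y)$. By Fubini's theorem and Lemma \ref{basic}(i), we may integrate this equation in $y$. Finally, $\psi_s(1-)=1$.
\end{proof}

\begin{proposition}\label{const}
Suppose the individual is myopic about $\mathcal R$ and $\psi_t(x)=x^{P_t}$ for all $t$ in a set $\mathcal T$ of full Lebesgue measure. Then \eqref{affine} holds for a constant $p>1$.
\end{proposition}

\begin{proof}
Fix $s\in\mathcal T$, with myopic strategy $X$, and write $M(z)$ for $M^1$. Let $S_k$ be the exit time of $X$ from $(1/k,k)$, capped at $s+k$, and take $z<1/(k+1)$. The identity
\[
M(z/2)^2=M(z)M(z/4)
\]
holds at the times in $\mathcal T$ before $S_{k+1}$. By right-continuity, it holds on $[s,S_k]$. Thus, the conditional Cauchy--Schwarz inequality
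\[
M_s(z/2)=\E_s\sqrt{M_{S_k}(z)M_{S_k}(z/4)}\le\sqrt{M_s(z)M_s(z/4)}
\]
is an equality. It follows that $M(z)=4^{P_s}M(z/4)$ at $S_k$, and therefore on $[s,S_k]$. Hence, $P_t=P_s$ on $\{t\le S_k\}$ for $t\in\mathcal T$ with $t>s$, and $M_t(z)=D_{s,t}(zX_t)^{P_s}$ on $[s,S_k)$.

Equation \eqref{foc} now reads $(P_s-1)\phi/X=-\theta$. Thus, $\log X$ has bounded coefficients, and $S_k\to\infty$. Because $M(z)$ has no drift, $\la_t=P_sr-\frac{P_s}{P_s-1}m_t$ for almost every $t>s$. Finally, $P_s$ is the same variable for all $s\in\mathcal T$. It is therefore $\F_0$-measurable, that is, constant. Right-continuity gives \eqref{affine} for all $t$.
\end{proof}

\subsection{A narrow band of poverty}\label{s42}

Assume \eqref{affine}, and recall that $q=p(p-1)$. For $0<l\le\underline\la$, let $g_\eps\in\mathcal P$ be the plan with running cost $l$, ruin level $\beta=e^\eps$, and penalty $\rho=\beta^p$. Define
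\[
\eta_l(\kap)=\frac{ql}{\kap+l}\in(0,q).
\]

\begin{proposition}\label{band}
For small $\eps$, we have $1\le g_\eps\le1+C\eps^2$. For every bounded stopping time $T$,
\[
\lim_{\eps\to0}\eps^{-2}\big(e^{p\eps}V_T^{g_\eps}(e^{-\eps})-1\big)=\tfrac12\eta_l(\kap_T)\quad\text{in }L^1.
\]
\end{proposition}

\begin{proof}
Constants in this proof do not depend on $\eps$. By concatenation, $V_T^{g_\eps}$ is the least total cost of poverty and ruin, with randomization allowed once the line is reached. Our lower bounds hold on any permitted extension of the space, and our upper bounds use no randomization. By \eqref{ito}, the penalty alone costs at least $x^p$ from deficit $x\le\beta$. In particular, $g_\eps\ge1$.

Let $\chi:\mathbb R\to[0,1]$ be non-decreasing, Lipschitz, and zero on $(-\infty,-1]$. For $\eta\in(0,q)$, define
\[
v(x)=x^p(1+w(\log x)),\qquad w(y)=\eta\int_y^\eps\int_{-\infty}^{a}\chi(a'/\eps)\,da'\,da.
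\]
Then $v(\beta)=\rho$. For $y\le\eps$, with $\chi$ evaluated at $y/\eps$, we have $0\le w\le2\eta\eps^2$, $|w'|\le2\eta\eps\chi$, and $w''=-\eta\chi$. Also,
\begin{equation}\label{w}
w(-\eps)=\eta\eps^2\int_{-1}^1(1-a)\chi(a)\,da.
\end{equation}
With $\phi=uX$, the process $D_{T,t}v(X_t)$ plus the accumulated discounted cost of poverty has drift $D_{T,t}X_t^p\,\Gamma_t$, in which
\[
\Gamma=\frac q2(1+w)|u-u^*|^2-\frac{\eta\chi}2|u|^2+w'\Big(r+u\cdot\theta+\big(p-\tfrac12\big)|u|^2\Big)+lX^{-p}\one_{\{X\ge1\}}.
\]
Because $\frac q2|u^*|^2=\kap$, for $0\le a<q$ we have
\begin{equation}\label{min}
\min_u\Big[\frac q2|u-u^*|^2-\frac a2|u|^2\Big]=-\frac{\kap a}{q-a},
\end{equation}
attained at $u=qu^*/(q-a)$. This minimum decreases with $a$ and equals $-l$ at $a=\eta_l(\kap)$.

Fix a small $\delta>0$. Let $S>T$ be the first time that $|\kap_t-\kap_T|>\delta'$, in which $\delta'>0$ is sufficiently small in terms of $\delta$. By Lemma \ref{basic}(ii), every strategy from $(T,e^{-\eps})$ satisfies
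\begin{equation}\label{err}
\PP_T(\tau_\beta>S)\le e_\eps:=\PP_T(S\le T+\sqrt\eps)+C\sqrt\eps,
\end{equation}
and $e_\eps\to0$ in $L^1$.

\emph{Lower bound.} Take $\chi\le\one_{[0,\infty)}$ and $\eta=(1-\delta)\eta_l(\kap_T)$. Where $X<1$, clearly $\Gamma\ge0$. Where $X\ge1$, \eqref{min} gives
\[
\Gamma\ge l-C\eps-\frac{\kap_t(\eta+C\eps)}{q-\eta-C\eps},
\]
which is non-negative before $S$ when $\eps$ is small. The cost remaining at $S$ is at least $X_S^p\ge v(X_S)-C\eps^2$. Therefore, $V_T^{g_\eps}(e^{-\eps})\ge v(e^{-\eps})-C\eps^2e_\eps$.

\emph{Upper bound.} Take $\chi\ge\one_{[0,\infty)}$, $\eta=(1+\delta)\eta_l(\kap_T)<q$, and $u=qu^*/(q-\eta\chi)$. This feedback is bounded and Lipschitz in $\log X$, so it defines a strategy. For it,
\[
\Gamma\le-\frac{\kap_t\eta\chi}{q-\eta\chi}+C\eps\chi+l\one_{\{X\ge1\}},
\]
which is non-positive before $S$ when $\eps$ is small. If we replace $\kap_T$ in $\eta$ by its lower bound $p\um/(p-1)$, then $\Gamma\le0$ at all times. That choice costs at most $x^p(1+C\eps^2)$ from any deficit $x$, which proves the upper bound on $g_\eps$. By switching to it at $S$, we obtain $V_T^{g_\eps}(e^{-\eps})\le v(e^{-\eps})+C\eps^2e_\eps$.

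In both bounds, let $\eps\to0$. Then let $\delta\to0$ and $\chi\to\one_{[0,\infty)}$, so that the integral in \eqref{w} tends to $1/2$.
\end{proof}

\subsection{The myopic models}\label{s43}

\begin{theorem}\label{main}
In the model of Section \ref{s2}, the following are equivalent.
\begin{enumerate}
\item[(i)] The individual is myopic about $\mathcal A$.
\item[(ii)] The individual is myopic about $\mathcal P^+$.
\item[(iii)] The hazard rate $\la$ and the Sharpe ratio $|\theta|$ are non-random constants.
\end{enumerate}
In that case, $X^*$ is optimal until the line is reached, for every line and every cost in $\mathcal A$.
\end{theorem}

\begin{proof}
Clearly, (i) implies (ii). Assume (ii). By Propositions \ref{power} and \ref{const}, \eqref{affine} holds. By Lemmas \ref{verif} and \ref{rule}, the myopic strategy at each time $s$ is $X^*/X^*_s$, with $X_0^*=1$. Let $\hat\E$ denote expectation under the density process $D_{0,t}(X^*_t)^p$.

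Let $s<t$ be times at which Proposition \ref{power} holds for $g$. Take $S_k$ as in the proof of Proposition \ref{const}, $T=t\wedge S_k$, and $z=1/(2k)$. Lemma \ref{rule} gives $A^g_s=\hat\E_s[V^g_T(x_T)/x_T^p]$. The ratio is bounded by $\|g\|_\infty$ and equals $A^g_t$ on $\{S_k\ge t\}$. By letting $k\to\infty$, we get $A^g_s=\hat\E_sA^g_t$.

Apply this identity to $g_\eps$, along a sequence $\eps\to0$, for two running costs $l_1<l_2$. By Proposition \ref{band}, for all $s<t$ outside a null set,
\begin{equation}\label{two}
\eta_{l_i}(\kap_s)=\hat\E_s\,\eta_{l_i}(\kap_t),\qquad i=1,2.
\end{equation}
But $\eta_{l_2}$ is a strictly concave function of $\eta_{l_1}$, because $1/(\kap+l_2)=a/(1+(l_2-l_1)a)$ when $a=1/(\kap+l_1)$. Equality in Jensen's inequality forces $\kap_t=\kap_s$. By right-continuity, $\kap\equiv\kap_0$, and \eqref{affine} gives (iii).

Finally, assume (iii). Equation \eqref{affine} has a unique root $p>1$. We claim that every plan has a constant line cost. After rotating $B$ by a progressively measurable orthogonal matrix, which preserves $|\phi|$, we may assume that $\theta$ is constant. Let $v$ be the infimum of the plan's expected cost from deficit $1$, over all filtered spaces that carry a Brownian motion and a strategy obeying the risk limit. Conditioning on an event in $\F_T$ and shifting time produces such a system, so $g(T)\ge v$.

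Conversely, given such a system $(B',X')$, adjoin to $\Omega$ a path drawn from the conditional law of $X'$ given $B'$, evaluated at $B_{T+\cdot}-B_T$. This kernel is non-anticipating, as in the Yamada--Watanabe construction \cite[Section 5.3.D]{KS}, so the extension is a permitted one. The conditional cost given $\F_T$ equals the expected cost of the given system. Hence, $g(T)=v$.

For a constant $g$, Lemma \ref{verif} gives $V^g(y)=gy^p$. Thus, every member of $\mathcal A$ is constant, and the same lemma shows that $X^*$ is optimal for all of them.
\end{proof}

\section{Myopia without options}\label{s5}

We now remove the option to file for bankruptcy. Section \ref{s51} treats an aging individual in any of our markets. Sections \ref{s52} and \ref{s53} give exact criteria for two large classes of markets.

\subsection{An aging individual}\label{s51}

\begin{theorem}\label{aging}
In the model of Section \ref{s2}, suppose that $\la_t\ge\la^0(t)$ for a non-random function $\la^0(t)\to\infty$. Then there is no time at which the individual is myopic about $\mathcal R$. In particular, no strategy minimizes the probability of lifetime ruin for all ruin levels.
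\end{theorem}

\begin{proof}
Suppose she is myopic at $s$, and fix $y,z\in(0,1)$ and $t>s$. Without investing, she needs the time $\log(1/y)/r$ to move from $y$ to $1$. Hence, $\psi_T(y)\le\delta_t$ for all stopping times $T\ge t$, with non-random $\delta_t\le1$ and $\delta_t\to0$. By \eqref{bell}, $\psi_t(xy)\le\delta_t\psi_t(x)$ for all $x$.

We carry this inequality back to time $s$. Let $F=\delta_tM^1-M^{\psi(y)}$, and define
\[
Y_u=(1-x_u)\exp\Big(r\int_s^u\frac{da}{1-x_a}\Big),\qquad s\le u<\tau(x).
\]
By the product rule, $Y$ is a portfolio. It is her wealth above the line, with consumption reinvested. With $T=T_k\wedge t$, Lemma \ref{defl} gives
\[
F_s\,(1-z)/z=\E_s[F_TY_T/x_T].
\]
On $\{T=t\}$, we have $F_T\ge0$. On $\{T<t\}$, for large $k$, $x_T$ equals $1/k$ or $1-1/k$. Because $|F|\le x^{\up}$, on that event
\[
|F_T|\,Y_T/x_T\le\max\{k^{1-\up},k^{-1}\}\exp\Big(r\int_s^{\tau(x)\wedge t}\frac{da}{1-x_a}\Big).
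\]
The right side tends to zero in $L^1$, by Lemma \ref{linger}. Thus, $F_s\ge0$; that is, $\psi_s(zy)\le\delta_t\psi_s(z)$. Let $t\to\infty$ to obtain $\psi_s(zy)=0$, contrary to Lemma \ref{basic}(iii).
\end{proof}

\subsection{Coefficients independent of the stock noise}\label{s52}

The next theorem covers deterministic hazard rates, as well as independent stochastic mortality, stochastic volatility, and regime switching, all subject to \eqref{bounds}.

\begin{theorem}\label{indep}
In the model of Section \ref{s2}, suppose $\mathbb F$ is generated by $B$ and by a right-continuous filtration $(\mathcal G_t)$ that is independent of $B$. Suppose $\theta$ and $\la$ are $(\mathcal G_t)$-adapted.
\begin{enumerate}
\item[(i)] The individual is myopic about $\mathcal R$ if and only if \eqref{affine} holds for a constant $p>1$.
\item[(ii)] She is myopic about $\mathcal P$ if and only if $\la$ and $|\theta|$ are non-random constants.
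\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma \ref{verif} and Theorem \ref{main}.

(i) For non-random $t$, $\psi_t(y)$ is $\mathcal G_t$-measurable. Indeed, by freezing the path of $B$ on $[0,t]$ and using Fubini's theorem, we may restrict the infimum to strategies that ignore that path.

Fix $(s,y)$ and $\Delta$ as in Lemma \ref{time}, with $g=1$. Take $z$, $h$, $Y$, and $T$ as in the proof of Lemma \ref{local}, with $b=1-\eps^2$, and let $F=M^{\psi(y)}-\psi_s(y)M^1$. Identity \eqref{price} still holds. On $\{x_T=b\}$, we have $F_T/x_T=\Delta_T+O(h)$. Also, $0\le Y\le2\eps$, and the submartingale property gives
\[
0\le\E_s[(\Delta_{s+h}-\Delta_T)Y_T]\le2\eps\,\E_s\Delta_{s+h}.
\]
By \eqref{late} and Lemma \ref{time}, it follows that, in $L^1$,
\[
\frac\eps{1-\eps}F_s=\E_s[\Delta_{s+h}Y_T]+O(\eps h).
\]
If $\phi$ is the exposure of $Y$, then
\[
Y_T=\eps+\int_s^TrY\,dt+\int_s^T\phi\cdot\theta\,dt+\int_s^T\phi\cdot dB,
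\]
and It\^o's formula for $Y^2$ gives $\E\int_s^T|\phi|^2dt\le C\eps^2$. By Lemma \ref{time} and Cauchy--Schwarz, each of the first three terms contributes $O(\eps h)$ to $\E_s[\Delta_{s+h}Y_T]$. The last contributes zero, because $\Delta_{s+h}$ is $\mathcal G_\infty$-measurable and $B$ remains a Brownian motion when $\mathcal G_\infty$ is added to the filtration. Therefore,
\[
\E\big|\psi_s((1-\eps)y)-\psi_s(y)\psi_s(1-\eps)\big|=O(\eps^{3/2}).
\]
This gives \eqref{euler} for $g=1$. Hence, $\psi_s(x)=x^{P_s}$ for almost every $s$, and Proposition \ref{const} applies.

(ii) By (i), \eqref{affine} holds. Take $s=0$, $z=e^{-\eps}/2$, and $x=zX^*$, and let
\[
J^\eps_t=\eps^{-2}\big(V_t^{g_\eps}(x_t)/x_t^p-1\big)=\eps^{-2}(L^{g_\eps}_t/L^1_t-1).
\]
By Proposition \ref{band}, $0\le J^\eps\le C$. Let $J_0^\eps\to J$ along a sequence $\eps\to0$. Because $L^1$ is a multiple of the density of $\Q$, Lemma \ref{defl} shows that $J^\eps$ is a $\Q$-martingale orthogonal to $\tB$, up to the time $T$ at which $X^*$ first reaches $2$.

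Fix $t\ge0$. Change $\Q$, by Girsanov's theorem, to the measure $\PP^k$ under which $\tB$ has drift $k\theta$ on $[0,t]$ and drift $-k^2\theta$ on $(t,t+1]$. By orthogonality, $J_0^\eps=\E^kJ^\eps_{T\wedge(t+1)}$. Proposition \ref{band} then gives
\[
\big|J-\tfrac12\E^k[\eta_l(\kap_T);T\le t+1]\big|\le C\,\PP^k(T>t+1).
\]
Under $\PP^k$, $\log X^*$ falls at a rate of order $k$ until $t$ and then rises at a rate of order $k^2$. Thus, $\PP^k(t<T<t+k^{-1/2})\to1$. By independence, $\PP^k=\PP$ on $\mathcal G_\infty$. Let $k\to\infty$, and use the right-continuity of $\kap$, to get $2J=\E\eta_l(\kap_t)$ for every $t\ge0$. Hence, $\E\eta_l(\kap_t)=\eta_l(\kap_0)$ for each $l$, and we conclude as after \eqref{two}.
\end{proof}

\subsection{Complete markets}\label{s53}

Suppose now that $\mathbb F$ is the augmented filtration of $B$. Define the state-price density and its mortality-adjusted version by
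\[
H_{s,t}=e^{-r(t-s)}\,\mathcal E\Big(-\int_s^\cdot\theta\cdot dB\Big)_t,\qquad R_{s,t}=\frac{H_{s,t}}{D_{s,t}},
\]
with $H_{s,\infty}=0$. For a given $s$ and $k\ge1$, let $S(k)$ be the first time that $R_{s,\cdot}$ reaches $k$. Then $\Pi_s(k)=\E_s[D_{s,S(k)}]>0$ is the probability that the individual lives to see this record.

\begin{theorem}\label{complete}
In the model of Section \ref{s2}, suppose $\mathbb F$ is generated by $B$. The individual is myopic about $\mathcal R$ if and only if, for every $s$,
\begin{enumerate}
\item[(a)] $1/\Pi_s$ has a version that is convex on $[1,\infty)$; and
\item[(b)] for $1<j<k$, $\ \E_{S(j)}[D_{S(j),S(k)}]=\Pi_s(k)/\Pi_s(j)$ on $\{S(j)<\infty\}$.
\end{enumerate}
In that case, the minimum probability of ruin is given by $\psi_s(k\Pi_s(k))=\Pi_s(k)$.
\end{theorem}

Condition (b) says that her chance of surviving from one record to a higher one does not depend on when or how the first is reached. The proof of sufficiency uses the known duality between ruin and optimal stopping \cite{BYd} and a running-maximum construction in the manner of Az\'ema and Yor \cite{AY}.

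\begin{proof}
We drop the index $s$ from $D$, $H$, and $R$, and we write $F=1/\Pi_s$.

Suppose she is myopic. By Lemma \ref{defl} and martingale representation,
\[
\frac{\psi_t(x_t)}{x_t}=\frac{\psi_s(z)}z\,R_t
\]
until $x$ reaches $0$ or $1$. By Lemma \ref{basic}(iii), the left side is less than $1$, tends to $1$ as $x_t\to1$, and tends to $0$ as $x_t\to0$. Hence, $x$ does not reach $0$ before $1$, and $\tau(zX)=S(k)$ for $k=z/\psi_s(z)$. By Lemma \ref{basic}, $z\mapsto k$ is a continuous, decreasing bijection from $(0,1)$ to $(1,\infty)$. Passage times are left-continuous in the level, so the identity holds for all $z$ simultaneously. For $T\le S(k)$, it follows that
\[
\E_T[D_{S(k)}]=\E_T[H_{S(k)}]/k=zH_TX_T/k=\psi_s(z)H_TX_T.
\]
The choice $T=s$ gives $\Pi_s(k)=\psi_s(z)$, which is the last assertion of the theorem. The choice $T=S(j)$, used for both $j$ and $k$, gives (b). A supporting line $z\mapsto az-b$ of $\psi_s$ has $b>0$, by Lemma \ref{basic}(iv). The inequality $\psi_s(z)\ge az-b$ is equivalent to $F(k)\ge(ak-1)/b$. Thus, $F$ has a supporting line at every $k>1$, which gives (a).

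Conversely, assume (a) and (b). By (b), the formula $N_t=F(k)\E_t[D_{S(k)}]$, for $t\le S(k)$, defines a single continuous local martingale with $N_s=1$. By martingale representation, $X=N/H$ is a strategy from $(s,1)$. We have
\[
X_t=\frac{F(k)}k\,\E_t[H_{t,S(k)}],\qquad t\le S(k).
\]
Because $r>0$, $X$ first reaches $F(k)/k$ at $S(k)$. The function $F(k)/k=1/\E_s[H_{S(k)}]$ increases strictly from $1$ to $\infty$, and it is continuous by (a). Given $z$, choose the $\F_s$-measurable $k$ with $k/F(k)=z$. Then $zX$ has ruin probability $1/F(k)$. We show that no strategy does better.

Write the right tangent of $F$ at $j>1$ as $i\mapsto(a(j)i-1)/b(j)$. Thus, $b=1/(jF'-F)$ is positive and non-increasing, and $a=bF'$. From $bF=aj-1$, we get $F\,db=j\,da$ as measures, so $a$ is non-increasing. Let $k_t=k\vee\max_{[s,t]}R$, and define
\[
Z_t=b(k_t)N_t+\big(a(k)-a(k_t)\big)H_t.
\]
At the times at which $k_t$ increases, $N=DF(k_t)$ and $H=Dk_t$. Hence, the terms in $db$ and $da$ cancel, and $Z$ is a non-negative supermartingale.

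For fixed $t$, $F$ agrees on $[k_t,\infty)$ with $i\mapsto N_t/(D_t\Pi_t(i/R_t))$. By (a) at time $t$, this function is convex on $[R_t,\infty)$, and its value at $R_t$ is $N_t/D_t$. Comparison with the tangent at $k_t$ gives $b(k_t)N_t\ge a(k_t)H_t-D_t$. Therefore, $Z\ge a(k)H-D$ at all rational times, and so at all times. The ruin time $\tau$ of any strategy from $(s,z)$ satisfies $\E_sH_\tau=z$. Consequently,
\[
\E_sD_\tau\ge a(k)z-Z_s=a(k)z-b(k)=1/F(k).\qedhere
\]
\end{proof}

\begin{example}\label{ex}
Let $\la$ be constant, and let there be one stock, with $\theta_t=\vartheta(\log R_{0,t})$. Here, $\vartheta$ is \emph{any} Lipschitz function bounded between two positive constants. Then $R_{0,\cdot}$ is a diffusion, and (b) follows from the strong Markov property. Moreover, $1/\Pi_s(k)=f(kR_{0,s})/f(R_{0,s})$, in which $f$ is the increasing positive solution of
\[
\tfrac12\vartheta^2x^2f''=\la f-(\la-r)xf'.
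\]
At any zero of the right side, its derivative equals $rf'>0$. Hence, if $f''(x_0)<0$, then $f$ is concave on $(0,x_0)$. That is impossible, because $f(x)/x$ increases strictly, as in the proof above. Thus, (a) holds, and the individual is myopic about the ruin level. If $\vartheta$ is not constant, then \eqref{affine} fails. So Theorem \ref{indep}(i) needs independence, and one cannot replace $\mathcal P^+$ by $\mathcal R$ in Theorem \ref{main}.
\end{example}

\section{Conclusions}\label{s6}

Within the model of Section \ref{s2}, the conjecture of Cohen and Young has a two-part answer. With a constant Sharpe ratio and a constant hazard rate, myopia survives every poverty function, risk limit, and choice among them that one places below the line. In every other model, a step poverty function and one option to file for bankruptcy suffice to destroy it. Myopia about the ruin level alone is more common, as Example \ref{ex} shows, but no market in our class provides it under Gompertz mortality.

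Our results concern exact optimality. They show that the loss from myopia is positive, but they do not estimate it; the computations of Moore and Young \cite{MY} suggest that simple rules can perform well. Our proofs also use the linearity of \eqref{X}, and we have not treated random interest rates, wealth-dependent consumption, or jumps in prices. Finally, we do not know whether myopia about $\mathcal P$ alone forces constant coefficients when they are correlated with the stock noise.

\end{document}
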